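# The Size of Event Models for Multi-Agent Belief Revision That Keeps Unrelated Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large an event model must be in order to revise an agent's beliefs in a single Kripke model. We require the generalized AGM postulates of Thielscher and Son, for satisfiable inputs, together with *Inertia*: the agent keeps every factual belief that shares no proposition with the input. On serial models over $n$ propositions we obtain the following worst-case bounds. For large enough $n$, conjunctions of $\ell$ literals require exactly $\ell+1$ designated events, and conjunctions of $\ell$ clauses with at most two literals require $2^{\Theta(\ell)}$ events. Arbitrary inputs require $2^{\Theta(n)}$ events. The two exponential bounds cannot be merged, since some operator uses a number of events that is polynomial in $n$ and the input length together. Without Inertia, five events suffice. Both exponential lower bounds extend to KD45 models if occurrences of belief operators are counted along with events.

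## 1 Introduction

Epistemic planners keep the beliefs of all agents in one Kripke model and describe each action by an event model (Baltag, Moss, and Solecki 1998; Bolander and Andersen 2011). The number of events is a basic cost of this approach. Every event has to be specified, and one action can multiply the number of worlds by the number of its events.

Thielscher and Son (2026) generalized the AGM postulates (Alchourrón, Gärdenfors, and Makinson 1985) to this setting. They showed that full-meet revision satisfies the postulates, but regarded it as too drastic, because one contradicted belief erases all others. For revision by conjunctions of literals they therefore proposed two event models, with five and three events, which change only the propositions in the input. This suggests that rational revision can preserve unrelated beliefs at constant cost. As we show in Section 3, however, each of the two operators violates an AGM postulate. The question is whether some other small event model can do the job.

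Earlier work does not answer this question. Aucher (2010) and Caridroit et al. (2015) study private revision in multi-agent systems through postulates and particular constructions. Exponential lower bounds on the number of events are known for specific updates (van Ditmarsch et al. 2020). Cadoli et al. (1999) bound the size of revised knowledge bases for specific operators, under complexity assumptions. The result closest in spirit is the theorem of Gärdenfors (1986), according to which nontrivial AGM revision cannot be monotone in the belief set. Our proofs view an event model as a case distinction among monotone operations and ask how many cases are needed.

In this paper, *we prove lower bounds for every event-model operator that satisfies the generalized AGM postulates and keeps unrelated beliefs*. We assume no symmetry, distance function, or postulate for iterated revision. The table gives the results for serial models over $n$ propositions. The upper bounds are attained by different operators.

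| Inputs | Worst-case lower bound | Upper bound |
|---|---|---|
| Conjunctions of $\ell$ literals | $\ell+1$ designated events, if $n\ge\ell(\ell+3)/2$ | $\ell+1$ designated events, $2\ell+3$ in all |
| Conjunctions of $\ell$ clauses with at most two literals | $1.1^\ell$ events, if $n$ is large enough | $2\cdot4^\ell+1$ events |
| All satisfiable proposition formulas | $\lfloor2^{n/22}\rfloor$ events | $2^{n+1}+1$ events |

The optimum in the first row is attained by the operator of Dalal (1988). We also show that $O(n^3+n^2L\log n)$ events suffice for inputs of length $L$. Thus an exponential cost can be forced by a large domain or by a long input, but not by a short input in a small domain.

## 2 Background

We first fix notation for event models and recall the postulates.

**Dynamic Epistemic Reasoning.** Let $\mathcal A$ be a finite, nonempty set of agents and $\mathcal P$ a set of $n$ propositions. Belief formulas are built from $\mathcal P$ and $\top$ with $\neg,\wedge,\vee$ and operators $\mathbf B_x$ for $x\in\mathcal A$. A *proposition formula* contains no belief operator. We write $V=2^{\mathcal P}$ for the set of valuations, $[\varphi]\subseteq V$ for the models of a proposition formula, and $d$ for Hamming distance. Logarithms are to base 2.

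A *term* is a consistent conjunction of literals, possibly the empty conjunction $\top$. For a term $\varphi$, the valuation $u\star\varphi$ is obtained from $u$ by making the literals of $\varphi$ true.

Kripke models $M=\langle W,\{R_x\}_{x\in\mathcal A},\pi\rangle$ have their usual semantics. A model is *serial* if every $R_x(w)$ is nonempty. It is *KD45* if, in addition, $v\in R_x(w)$ implies $R_x(v)=R_x(w)$.

An *event model* has a finite set of events, a relation $E_x$ on events for each agent, and a set of *designated* events. Each event $e$ has a precondition $pre(e)$ and postconditions $post(e,p)$ for $p\in\mathcal P$. These are arbitrary belief formulas, as in van Ditmarsch and Kooi (2008). The product with $M$ is defined as follows:

- its worlds are the pairs $(u,e)$ with $(M,u)\models pre(e)$;
- $(u,e)$ is $x$-related to $(v,f)$ iff $(u,v)\in R_x$ and $(e,f)\in E_x$;
- the valuation of $(u,e)$ is $\mathit{eff}(u,e)=\{p\mid (M,u)\models post(e,p)\}$.

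An *input* is a formula $\mathbf B_a\varphi$, where $\varphi$ is a satisfiable proposition formula. Once $a$ is fixed, we also call $\varphi$ the input. An *event-model operator* on a class of models assigns an event model to each input. In every pointed model $(M,s)$ of the class, exactly one designated event $\sigma$ must have its precondition true at $s$. The revised model is the part of the product reachable from $(s,\sigma)$.

**Generalized AGM Postulates.** Let $K$ be the set of formulas true in $(M,s)$, and put
$$\mathrm{Bel}_x(K)=\{\pi(u)\mid u\in R_x(s)\}.$$
Thielscher and Son (2026) compare belief sets by their first-degree beliefs. Thus $K_1\subseteq K_2$ means $\mathrm{Bel}_x(K_2)\subseteq\mathrm{Bel}_x(K_1)$ for all $x$. Their expansion $K+\mathbf B_a\varphi$ intersects $\mathrm{Bel}_a$ with $[\varphi]$ and leaves every other $\mathrm{Bel}_x$ unchanged.

When the pointed model is understood, we write $S=\mathrm{Bel}_a(K)$ and $S*\varphi=\mathrm{Bel}_a(K*\mathbf B_a\varphi)$. We impose the generalized AGM postulates for satisfiable inputs only. They imply the following conditions.

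- **(R1)** $\emptyset\ne S*\varphi\subseteq[\varphi]$. This follows from Success and Consistency 1.
- **(R2)** If $S\cap[\varphi]\ne\emptyset$, then $S*\varphi=S\cap[\varphi]$. This follows from Inclusion and Vacuity.
- **(R3)** If $[\psi]\subseteq[\varphi]$ and $(S*\varphi)\cap[\psi]\ne\emptyset$, then $S*\psi=(S*\varphi)\cap[\psi]$. This follows from Extensionality, Superexpansion and Subexpansion.

Conversely, (R1)–(R3) give all the postulates if the other agents' beliefs are unchanged and equivalent inputs produce the same model. Closure and Consistency 2 are then immediate.

## 3 Revision with Inertia — Basic Concepts

**Inertia.** The requirement that unrelated beliefs survive is the following:
$$\mathbf B_a\chi\in K\ \Rightarrow\ \mathbf B_a\chi\in K*\mathbf B_a\varphi$$
for every proposition formula $\chi$ that has no proposition in common with $\varphi$. This is a familiar frame property of update operators (see Herzig and Rifi 1999), with the same motivation as the relevance axiom of Parikh (1999). We call an event-model operator *inertial* if it satisfies both Inertia and the generalized AGM postulates.

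Our lower bounds use only one consequence of Inertia.

- **(R4)** For every term $\varphi$, we have $S*\varphi\subseteq\{u\star\varphi\mid u\in S\}$.

To obtain (R4), let $\chi$ describe the projection of $S$ onto the propositions outside $\varphi$, and apply Inertia and Success.

**An example.** Consider the two event-based operators of Thielscher and Son in a domain without inference rules. Their operator $*_{\rm rb}$ always returns $\{u\star\varphi\mid u\in S\}$. Their operator $*_{\rm ev}$ returns this set if $S\cap[\varphi]=\emptyset$, and returns $S\cap[\varphi]$ otherwise. Both satisfy Inertia.

Let $S=\{\bar pqr,\ \bar p\bar q\bar r\}$, where a bar denotes negation. Then
$$S*_{\rm rb}q=\{\bar pqr,\ \bar pq\bar r\},\qquad S\cap[q]=\{\bar pqr\},$$
so $*_{\rm rb}$ violates Vacuity. Moreover,
$$(S*_{\rm ev}p)\cap[q]=\{pqr\},\qquad S*_{\rm ev}(p\wedge q)=\{pqr,\ pq\bar r\},$$
so $*_{\rm ev}$ violates Subexpansion. Hence Theorems 3 and 5 of their paper do not hold as stated. The second failure has a classical counterpart. On terms, $*_{\rm ev}$ acts as the operator of Borgida (1985), which is known to violate this postulate (Katsuno and Mendelzon 1991).

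**Test models.** Fix an agent $a$. For nonempty $S\subseteq V$, let $M_S$ have the members of $S$ as worlds, with $\pi(u)=u$, and one further world $s$, with $\pi(s)=\emptyset$. Put $R_a(s)=S$ and $R_a(u)=\{u\}$ for $u\in S$. All other agents have the identity relation. This model is serial. For the rest of this section and in Section 5, $S*\varphi$ refers to the revision of $(M_S,s)$.

**Staircases and width.** A *staircase* of length $k$ for $\varphi$ is a sequence of nonempty sets $S_1\supseteq\dots\supseteq S_k$ such that
$$S_j*\varphi\not\subseteq S_i*\varphi\qquad\text{for all } i<j.$$
The *width* of $\varphi$ is the least integer $m$ such that every staircase for $\varphi$ has length at most $m$, and $|S*\varphi|\le m|S|$ for all $S$.

**Lemma 1.** *For an event-model operator on serial models, the length of a staircase for $\varphi$ is at most the number of designated events for $\varphi$. The width of $\varphi$ is at most the total number of events for $\varphi$.*

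*Proof.* A world $u\in S$ has only self-loops, so the formulas true at $u$ do not depend on $S$. Consequently, neither does the set
$$g_\sigma(u)=\{\mathit{eff}(u,e)\mid(\sigma,e)\in E_a,\ (M_S,u)\models pre(e)\}.$$
If $\sigma$ is the designated event executed in $(M_S,s)$, then $S*\varphi=\bigcup_{u\in S}g_\sigma(u)$. If $S_i\supseteq S_j$ execute the same designated event, it follows that $S_j*\varphi\subseteq S_i*\varphi$. So the members of a staircase execute distinct designated events. Finally, $|g_\sigma(u)|$ is at most the number of events. ∎

**Layers and spheres.** Suppose (R1) and (R3) hold for all inputs, and fix $S$. The *layers* of $S$ are defined successively: $Y_i$ is the result of revising by a formula whose models are $V\setminus\bigcup_{j<i}Y_j$. By (R1), the layers partition $V$. By (R3), $S*\varphi=Y_i\cap[\varphi]$ for the first layer $Y_i$ that meets $[\varphi]$. A *sphere* of $S$ is the union of an initial segment of its layers. This is the standard representation of revision (Grove 1988; Katsuno and Mendelzon 1991).

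## 4 Event Model-Based Revision with Inertia

We start with the upper bounds. They all come from translating distance-based revision (Lehmann, Magidor, and Schlechta 2001) into event models.

A *cost function* is a map $c:V\times V\to\mathbb N$ with $c(u,w)=0$ iff $u=w$. It is *monotone* if $u\triangle w'\subsetneq u\triangle w$ implies $c(u,w')<c(u,w)$, where $\triangle$ is symmetric difference.

For an input $\varphi$, let $c(u,\varphi)=\min_{w\in[\varphi]}c(u,w)$, and let $N(u,\varphi)$ be the set of minimizers, listed in a fixed order. Let $\kappa$ be the number of values of $c(\cdot,\varphi)$, and let $\mu=\max_u|N(u,\varphi)|$. For each value $k$, let $\chi_k$ and $\chi_{<k}$ be proposition formulas expressing $c(u,\varphi)=k$ and $c(u,\varphi)<k$.

The event model for $\mathbf B_a\varphi$ consists of:

- for each value $k$, a designated event $\sigma_k$ with precondition $\neg\mathbf B_a\neg\chi_k\wedge\mathbf B_a\neg\chi_{<k}$;
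- for each value $k$ and $1\le j\le\mu$, an event $\delta_{k,j}$ with precondition $\chi_k$;
- an event $\epsilon$ with precondition $\top$.

The event $\delta_{k,j}$ replaces a valuation $u$ by the $j$-th member of $N(u,\varphi)$, or by the last member if there are fewer than $j$. The other events change nothing. Agent $a$ has edges $\sigma_k\to\delta_{k,j}$, $\delta_{k,j}\to\epsilon$ and $\epsilon\to\epsilon$. Every other agent has an edge from each event to $\epsilon$. There are $\kappa(\mu+1)+1$ events. Call the resulting operator $*_c$.

**Lemma 2.** *On serial models, $*_c$ preserves seriality and satisfies the generalized AGM postulates. If $c$ is monotone, it also satisfies Inertia.*

*Proof.* Let $S=\mathrm{Bel}_a(K)$. The only executable designated event is $\sigma_k$ for $k=\min_{u\in S}c(u,\varphi)$. The new true world has an $a$-successor by the precondition of $\sigma_k$. All other edges lead into the $\epsilon$-copy of the old model. Hence the result is serial and the other agents' beliefs are unchanged. The result depends on $\varphi$ only through $[\varphi]$.

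The set $S*_c\varphi$ is the union of the sets $N(u,\varphi)$ with $u\in S$ and $c(u,\varphi)=k$. It therefore consists of those $w\in[\varphi]$ that minimize $\min_{u\in S}c(u,w)$. This function of $w$ does not depend on $\varphi$ and vanishes exactly on $S$, which gives (R1)–(R3).

Let $c$ be monotone and $w\in N(u,\varphi)$. If $w$ differed from $u$ on a proposition outside $\varphi$, undoing that difference would give a cheaper model of $\varphi$. So $w$ agrees with $u$ outside $\varphi$, and Inertia follows. ∎

**Theorem 1.** *On serial models, each of the following bounds is attained by an event-model operator that satisfies the generalized AGM postulates. In (ii)–(iv), the operator also satisfies Inertia.*

*(i) At most five events for every input.*

*(ii) $\ell+1$ designated events, and $2\ell+3$ events in all, for every term with $\ell$ distinct literals.*

*(iii) At most $2^{\ell+1}+1$ events for every input that mentions $\ell$ propositions.*

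*(iv) $O(n^3+n^2L\log n)$ events for every input with $L$ symbols.*

*Proof.* We apply Lemma 2 to four cost functions.

(i) Number the valuations from 1, and let $c(u,w)$ be the number of $w$ whenever $u\ne w$. Then $\kappa\le2$ and $\mu=1$.

(ii) Take $c=d$, which gives Dalal's operator. For a term, $N(u,\varphi)=\{u\star\varphi\}$ and $\kappa=\ell+1$.

(iii) Enumerate $\mathcal P=\{p_1,\dots,p_n\}$ and put $c(u,w)=\sum_{p_i\in u\triangle w}2^i$. This cost is monotone and injective in $w$, so $\mu=1$. A minimizer differs from $u$ only on propositions of $\varphi$, so $\kappa\le2^\ell$.

(iv) We break most ties in Dalal's operator at random, following the isolation idea of Valiant and Vazirani (1986). Independently for each $w\in V$, let $h(w)$ be the number of heads before the first tail in fair coin tosses, capped at $n+1$. For $u\ne w$, put
$$c(u,w)=(n+2)\,d(u,w)-h(w).$$
Greater distance always means greater cost, so $c$ is monotone. Its values lie between $0$ and $n(n+2)$, so $\kappa\le(n+1)^2$. The set $N(u,\varphi)$ consists of the maximizers of $h$ among the models of $\varphi$ nearest to $u$.

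Fix a nonempty $Z\subseteq V$ and $r\ge1$. We bound the probability that $h$ has at least $r$ maximizers in $Z$.

1. Suppose the maximum is $i\le n$. Then at least $r$ members of $Z$ start with $i$ heads, and all members that do so get a tail next. For each $i$, this has probability at most $2^{-r}$.
2. Suppose the maximum is $n+1$. Then $r$ members reach the cap, which has probability at most $\binom{2^n}{r}2^{-(n+1)r}\le2^{-r}$.

The total probability is at most $(n+2)2^{-r}$.

Proposition formulas use $n+6$ symbols, including parentheses. With $b=\lceil\log(n+6)\rceil$, there are at most $2^{bL}$ formulas of length $L$. Put $r_L=(b+1)L+2n+2$. The probability that $|N(u,\varphi)|\ge r_L$ for some $u$, some $L$, and some input $\varphi$ of length $L$ is at most
$$\sum_{L\ge1}2^n\,2^{bL}\,(n+2)\,2^{-r_L}=(n+2)\,2^{-n-2}<1.$$
Hence one function $h$ gives $\mu<r_L$ for all inputs at once. The resulting operator uses at most $(n+1)^2r_L+1$ events. ∎

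## 5 Lower Bounds for Revision with Inertia

We now show that (ii) is optimal in the number of designated events, and that (iii) is optimal up to the constant in the exponent. Each proof derives a long staircase or a large width from (R1)–(R4) alone. Event models enter only through Lemma 1.

### Conjunctions of Literals

**Theorem 2.** *Let $\ell\ge1$ and $n\ge\ell(\ell+3)/2$. Every inertial operator on serial models uses at least $\ell+1$ designated events for some term with $\ell$ literals. This holds even if the operator is defined only for terms.*

*Proof.* Choose disjoint blocks $P_1,\dots,P_\ell\subseteq\mathcal P$ with $|P_i|=i+1$. Let $S_0$ consist of the valuations that make exactly one proposition in each block true, and nothing else.

We choose $p_i\in P_i$ successively. Given $p_1,\dots,p_i$, where $0\le i\le\ell$, put
$$\varphi_i=\neg p_1\wedge\dots\wedge\neg p_i,\qquad S_i=\{u\in S_0\mid p_1,\dots,p_i\in u\}.$$
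By (R1) and (R4), there is $u_i\in S_i$ such that $w_i=u_i\star\varphi_i$ lies in $S_i*\varphi_i$. If $i<\ell$, choose $p_{i+1}\in P_{i+1}$ false in all of $u_0,\dots,u_i$. This is possible because $|P_{i+1}|=i+2$.

Let $\varphi=\varphi_\ell$. By these choices, every $w_i$ satisfies $\varphi$. Hence (R3) gives
$$w_i\in S_i*\varphi\subseteq S_i*\varphi_i.$$
Let $i<j$. The term $\varphi_i$ does not mention $P_j$. By (R4), every member of $S_i*\varphi_i$ therefore makes some proposition of $P_j$ true. The valuation $w_j$ makes none true, so $w_j\in(S_j*\varphi)\setminus(S_i*\varphi)$.

Thus $S_0,\dots,S_\ell$ is a staircase for $\varphi$, and Lemma 1 applies. ∎

The event models of $*_{\rm rb}$ and $*_{\rm ev}$ have one and two designated events. By Theorem 2, changing their preconditions, effects or edges cannot make them inertial once $n\ge5$ and two literals are allowed.

### Conjunctions of Short Clauses

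With disjunctions, an operator faces a trade-off. If it treats few of the agent's worlds as equally good, it produces long staircases. If it treats many as equally good, some input has very many best models. The next proof makes this precise.

We use the product Ramsey theorem (Graham, Rothschild, and Spencer 1990) in the following form. For all $\ell$ and $C$ there is $g\ge2$ such that every coloring of $\{1,\dots,g\}^\ell$ with $C$ colors is constant on some box $A_1\times\dots\times A_\ell$ with all $|A_i|=2$.

**Theorem 3.** *For every $\ell\ge1$ there is $n_0$ such that the following holds for $n\ge n_0$. Every inertial operator on serial models uses at least $(4/3)^{\ell/3}>1.1^\ell$ events for some satisfiable conjunction of $\ell$ clauses with at most two literals each.*

*Proof.* Let $m$ be the largest width of such an input. Take $g$ from the product Ramsey theorem for $C=3^{2^\ell}$, and put $n_0=g\ell$. Choose distinct propositions $p_{i,j}$ for $1\le i\le\ell$ and $1\le j\le g$.

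For $D\subseteq\{1,\dots,\ell\}$ and $\alpha\in\{1,\dots,g\}^\ell$, define
$$u_D=\{p_{i,j}\mid i\notin D,\ 1\le j\le g\},\qquad\varphi_\alpha=\bigwedge_{i=1}^{\ell}p_{i,\alpha_i}.$$
Let $T$ be the set of the $2^\ell$ valuations $u_D$. In $u_D\star\varphi_\alpha$, all of $p_{i,1},\dots,p_{i,g}$ are true if $i\notin D$, and only $p_{i,\alpha_i}$ is true if $i\in D$. So this valuation determines, and is determined by, the set $D$ and the values $\alpha_i$ for $i\in D$.

*Finding a large tie.* Fix $\alpha$. For nonempty $S\subseteq T$, let
$$F(S)=\{u\in S\mid u\star\varphi_\alpha\in S*\varphi_\alpha\}.$$
By (R1) and (R4), $F(S)$ is nonempty and $S*\varphi_\alpha=\{u\star\varphi_\alpha\mid u\in F(S)\}$.

Starting from $S_1=T$, put $S_{i+1}=S_i\setminus F(S_i)$ until nothing is left. The sets $S_i*\varphi_\alpha$ are nonempty and pairwise disjoint. Hence the nonempty $S_i$ form a staircase, which has length at most $m$. Some $S$ among them therefore has $|F(S)|\ge2^\ell/m$.

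Color $\alpha$ by one such pair $(S,F(S))$. There are at most $3^{2^\ell}$ colors, so some box $A_1\times\dots\times A_\ell$ has a single color $(S,F)$.

*Combining the ties.* Let $\Delta$ be the set of indices $i$ that belong to $D$ for some, but not all, $u_D\in F$. For $i\notin\Delta$, shrink $A_i$ to one element. Put
$$\psi=\bigwedge_{i=1}^{\ell}\ \bigvee_{j\in A_i}p_{i,j}.$$
Then $[\psi]$ is the union of the sets $[\varphi_\alpha]$ over the reduced box. By (R3), if $S*\psi$ meets $[\varphi_\alpha]$, then it contains $S*\varphi_\alpha$. By (R1), this happens for at least one $\alpha$ in the box.

Suppose it happens for $\alpha$, and let $\beta$ in the box differ from $\alpha$ only at index $i$. Then $i\in\Delta$, so some $u_D\in F$ has $i\notin D$. The valuation $u_D\star\varphi_\alpha=u_D\star\varphi_\beta$ lies in both $S*\psi$ and $[\varphi_\beta]$. So it happens for $\beta$ too.

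Changing one index at a time, we find that $S*\psi$ contains $u_D\star\varphi_\alpha$ for all $u_D\in F$ and all $\alpha$ in the box. Hence
$$\sum_{u_D\in F}2^{|D\cap\Delta|}\le|S*\psi|\le m\,2^\ell.$$

*Counting.* Distinct members $u_D$ of $F$ have distinct sets $D\cap\Delta$, so
$$\sum_{u_D\in F}2^{-|D\cap\Delta|}\le(3/2)^{|\Delta|}\le(3/2)^\ell.$$
By the Cauchy–Schwarz inequality, the product of the two sums is at least $|F|^2$. Thus $4^\ell/m^2\le m\,3^\ell$, that is, $m\ge(4/3)^{\ell/3}$. Lemma 1 completes the proof. ∎

### Arbitrary Inputs

For a bound in terms of $n$, we first show that Inertia confines small spheres to the Hamming neighborhood of the old beliefs. The operator need not be defined by a distance for this to hold.

**Lemma 3.** *Assume (R1)–(R4) for all inputs. If $X$ is a sphere of $S$ and $w\in X$, then $d(u,w)\le\log(|S|\,|X|)$ for some $u\in S$.*

*Proof.* For $I\subseteq\mathcal P$, let $\varphi_I$ be the term that gives the propositions in $I$ their values in $w$. Since $w\in X\cap[\varphi_I]$, we have $S*\varphi_I\subseteq X$. By (R1) and (R4), we can assign to $I$ a pair $(u,v)\in S\times X$ with $v=u\star\varphi_I$.

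If $u$ and $w$ differ on $p$, then $p\in I$ iff $v$ agrees with $w$ on $p$. So a given pair $(u,v)$ is assigned to at most $2^{n-d(u,w)}$ sets $I$. With $\rho=\min_{u\in S}d(u,w)$, we obtain $2^n\le|S|\,|X|\,2^{n-\rho}$. ∎

**Theorem 4.** *Let $t$ be an integer with $2\le t\le2^{n/22}$. Every inertial operator on serial models uses at least $t$ events for some input with at most $t^2$ models.*

*Proof.* By Lemma 1, it suffices to find such an input of width at least $t$. Suppose there is none.

Choose a set $T$ of $t$ valuations with pairwise distances greater than $8\log t$. A greedy choice succeeds, as in the Gilbert–Varshamov bound. Indeed, $8\log t\le4n/11$, and a Hamming ball of radius $4n/11$ has at most $2^{H(4/11)n}<2^{0.946n}$ members, where $H$ is binary entropy. Since $1/22+0.946<1$, fewer than $t$ such balls cannot cover $V$.

For nonempty $S\subseteq T$, every layer of $S$ has fewer than $t^2$ members. Otherwise, let $[\varphi]$ consist of $t^2$ members of one layer. Then $|S*\varphi|=t^2>(t-1)|S|$, so $\varphi$ has width at least $t$.

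Put $S_1=T$ and $U_0=\emptyset$. For $i=1,\dots,t$, proceed as follows.

1. Choose $w_i\notin U_{i-1}$ from the earliest possible layer of $S_i$.
2. Let $X_i$ be the smallest sphere of $S_i$ that contains $w_i$, and put $U_i=U_{i-1}\cup X_i$.
3. Choose $u_i\in S_i$ nearest to $w_i$, and put $S_{i+1}=S_i\setminus\{u_i\}$.

By step 1, the set $X_i\setminus U_{i-1}$ lies within one layer of $S_i$. Hence $|U_i|<it^2\le t^3<2^n$, and step 1 is always possible. Moreover, $|S_i|\,|X_i|\le t^4$. By Lemma 3, every member of $X_i$ is within distance $4\log t$ of some member of $S_i$. In particular, $d(u_i,w_i)\le4\log t$.

Let $i<j$. Then $w_j\notin X_i$, because $X_i\subseteq U_{j-1}$. Also $w_i\notin X_j$. Otherwise $w_i$ would be within distance $4\log t$ of some $u\in S_j$. Since $u_i\notin S_j$, the distinct members $u$ and $u_i$ of $T$ would then be at distance at most $8\log t$.

Now let $[\varphi]=\{w_1,\dots,w_t\}$. The sphere $X_i$ meets $[\varphi]$ exactly in $w_i$, so $S_i*\varphi=\{w_i\}$. The $w_i$ are distinct, so $S_1,\dots,S_t$ is a staircase for $\varphi$. This input has $t$ models and width at least $t$, a contradiction. ∎

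## 6 Introspective Agents

The framework of Thielscher and Son does not require introspection, and our test models do not satisfy it. In a KD45 model, each world accessible to $a$ can inspect all of $a$'s beliefs. A case distinction can then be moved from the designated events into a precondition. For the cost function of Theorem 1(iii), three events are enough: merge all $\sigma_k$ into one event with precondition $\top$, and all $\delta_{k,1}$ into one with precondition $\bigvee_k(\chi_k\wedge\mathbf B_a\neg\chi_{<k})$.

We show that this only moves the cost into the formulas. The *weight* of an event model is its number of events plus the number of occurrences of belief operators in its pre- and postconditions. Formulas are written out without sharing of subformulas.

**Theorem 5.** *Under the assumptions on $n$, $\ell$ and $t$ in Theorems 2, 3 and 4, every inertial operator on KD45 models has an input of the respective form whose event model has weight at least*
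$$\sqrt{(\ell+1)/2},\qquad\sqrt{1.1^\ell/2},\qquad\sqrt{t/2},$$
*respectively. The bounds of Theorem 1 are attained on KD45 models by operators that preserve KD45 and whose weight is at most twice their number of events.*

*Proof.* For the upper bounds, replace the $a$-edges $\delta_{k,j}\to\epsilon$ in Section 4 by all edges $\delta_{k,j}\to\delta_{k,j'}$. The $a$-successors of the new true world then all have the same $a$-successors as that world. All other edges lead into the $\epsilon$-copy, so the result is KD45. First-degree beliefs are as before, and there are $2\kappa$ occurrences of belief operators.

For the lower bounds, change $M_S$ by putting $R_a(u)=S$ for all $u\in S$. This is a KD45 model. Define $S*\varphi$, staircases and width using these models. Conditions (R1)–(R4) hold, so the proofs in Section 5 give inputs of width at least $\ell+1$, $1.1^\ell$ and $t$.

Consider an event model with $m$ events and $q$ occurrences of belief operators. It remains to bound the width of its input by $2(m+q)^2$. Since $|S*\varphi|\le m|S|$, it suffices to show that a staircase $S_1\supseteq\dots\supseteq S_k$ has $k\le2q^2+1$.

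For $x\ne a$, the relation $R_x$ is the identity, so we may delete all operators $\mathbf B_x$. Each remaining occurrence of a formula $\mathbf B_a\chi$ has the same truth value at all worlds of $M_S$. Suppose none of these values changes from $S_i$ to $S_{i+1}$. Then the same designated event is executed, and each $u\in S_{i+1}$ enables the same events with the same effects. This gives $S_{i+1}*\varphi\subseteq S_i*\varphi$, which is impossible. Hence some value changes at each of the $k-1$ steps.

We count changes by treating a largest subtree separately, an idea similar to the analysis of NP trees by Gottlob (1995). The occurrences form a forest under nesting. For a node $v$, let $q_v$ be the size of its subtree. Let $f(v)$ be the number of steps at which some value in that subtree changes. We prove $f(v)\le2q_v^2$ by induction.

A leaf asserts $S_i\subseteq[\chi]$ for a fixed proposition formula $\chi$, so it changes at most once.

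Otherwise, let $v_1,\dots,v_r$ be the children of $v$, with subtree sizes $q_1\ge\dots\ge q_r$, and put $\lambda=\sum_{j\ge2}f(v_j)$. The changes in the subtrees of $v_2,\dots,v_r$ cut the staircase into at most $\lambda+1$ intervals. Within one interval, the argument of $v$ is equivalent to one of two fixed proposition formulas $\chi_0,\chi_1$, according to the value of $v_1$. Each of the conditions $S_i\subseteq[\chi_0]$ and $S_i\subseteq[\chi_1]$ changes at most once. So within the interval, $v$ changes at most twice while $v_1$ stays constant. Therefore
$$f(v)\le f(v_1)+\lambda+2(\lambda+1).$$

Put $Q=\sum_{j\ge2}q_j$. The sum $\sum_{j\ge2}q_j^2$ is at most $q_1Q$ and at most $Q^2$. By the induction hypothesis,
$$f(v)\le2q_1^2+4q_1Q+2Q^2+2=2(q_1+Q)^2+2\le2q_v^2.$$
Summing over the roots of the forest gives $k-1\le2q^2$. ∎

## 7 Discussion and Outlook

We asked whether the constant-size event models proposed for multi-agent revision can satisfy the generalized AGM postulates while keeping unrelated beliefs. On serial models they cannot. Five events suffice for the postulates alone, but with Inertia the cost is linear for terms and exponential for conjunctions of short clauses. For terms, the event model for Dalal's operator is a simple replacement for $*_{\rm ev}$, with the optimal number of designated events in sufficiently large domains.

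Theorem 3 uses a very large domain, and Theorem 4 uses long inputs when $t$ is large. Theorem 1(iv) shows that both features are unavoidable. The domain in Theorem 3 must be at least exponential in $\ell$, and a lower bound exponential in $n$ needs exponentially long inputs. However, Theorem 1(iv) is nonconstructive and does not bound the length of pre- and postconditions. We leave open the problem of finding an explicit operator with this number of events, as well as the best constants in the two exponents.

We have considered one-shot revision only, because Inertia already conflicts with the first postulate for iterated revision, DP1. Let $S=\{p\bar qr,\ \bar pq\bar r\}$. By (R2) and Inertia, revising by $p$ and then by $p\wedge q$ leaves the agent believing $r$. Revising by $q$ and then by $p\wedge q$ leaves the agent believing $\neg r$. DP1 equates both outcomes with direct revision by $p\wedge q$, contrary to Consistency 1. Peppas, Fotinopoulos, and Seremetaki (2008) established conflicts of this kind for Parikh's axiom.

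Finally, our lower bounds concern the standard product update with postconditions. Belardinelli and Zhang (2026) extend event models on ordinary Kripke models so that an update can add possibilities to an agent's beliefs. It remains to be seen whether that mechanism allows smaller descriptions of revision with Inertia.
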